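# Exact Structure Learning of Bayesian Networks using Undominated Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies exact learning of Bayesian network structure with polynomial memory, for any decomposable score and at most $k$ parents per node. First, it shows that one dominance rule reduces the search space on $n$ variables from superexponential size to at most $(e(k+1))^n$ graphs, and that this base is optimal up to a constant factor. Secondly, it gives a deterministic algorithm that finds a global optimum with polynomial memory in time $4^{(1-1/(40k+1))n}n^{O(1)}$. To our knowledge this is the first improvement on the $4^n$ bound known since 2009. For MDL and AIC with $N$ instances no limit on the parents has to be imposed, and the result applies with $k=\lceil\log_2N\rceil$. Finally, it shows that a subexponential exact algorithm, even for two parents, would solve constraint problems with $m$ constraints and domain size $\sqrt m$ in time $m^{o(m)}$.

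## 1. Introduction

A Bayesian network (BN) describes a joint distribution by a directed acyclic graph (DAG) and one conditional distribution per node. Score-based learning asks for the DAG that maximizes a sum of local scores, which is NP-hard already with two parents per node (Chickering, 1996). Dynamic programming solves the problem in time $2^nn^{O(1)}$ (Ott et al., 2004; Koivisto & Sood, 2004; Silander & Myllymäki, 2006), but needs about as much memory, and memory runs out first. For this reason de Campos et al. (2009) combined a pruned cache of local scores with a branch-and-bound (B&B) search over graphs. Their bound on the number of steps is the product of the cache sizes, which can be $n^{\Theta(kn)}$ for a fixed number $k$ of parents.

The best worst-case time known with polynomial memory is $4^nn^{O(1)}$, for caches of polynomial size. Parviainen and Koivisto (2009) obtained it from the recurrence of Gurevich and Shelah (1987). Trade-offs between time and exponential memory have improved recently (Ameli et al., 2026; Dallant & Kozma, 2026; Andoni et al., 2026), but those results leave the base 4 unchanged when memory is polynomial. Nederlof (2026) discusses the same barrier for the traveling salesperson problem.

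We first bound the part of the search space that matters. Call a DAG *undominated* if every node has the best parent set available among its non-descendants. Some optimal DAG is undominated. We prove that there are at most $(e(k+1))^n$ such graphs, however large the caches are, and we list them with polynomial memory. Related dominance ideas appear in the subset rule (Teyssier & Koller, 2005; de Campos et al., 2009), in acyclic selection (Scanagatta et al., 2015) and in constraint programming (van Beek & Hoffmann, 2015). Our contribution is the count and its consequences.

The main consequence is a base smaller than 4 for every fixed $k$. The count shows that the subproblems of the Gurevich–Shelah recurrence become cheaper on average once they have about $n/k$ nodes, although each single one may be hard. The average is over subproblems that the algorithm enumerates anyway, so the running time holds for every input. Nothing is assumed about the scores, the number of children or the super-structure.

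The last part asks whether exponential time is needed at all. Two recent preprints claim a subexponential algorithm for 3-SAT (see Gaspers, 2026, Section 1.2), and subexponential algorithms for several ordering problems have followed (arXiv:2612.27184; arXiv:2612.48266). We show that such an algorithm for exact structure learning would also apply to constraint problems over large domains, for which we know of no comparable result. None of our proofs uses those preprints.

## 2. Bayesian networks

Let $V$ be the set of $n$ variables. Each $v\in V$ has a *cache* $C_v$ of allowed parent sets $P\subseteq V\setminus\{v\}$, with local scores $s_v(P)$. All these sets have at most $k$ elements, where $1\le k\le n$. We assume $\emptyset\in C_v$, with score $-\infty$ if it is forbidden. The goal is to choose $PA_v\in C_v$ for all $v$ so that the graph is acyclic and $\sum_v s_v(PA_v)$ is maximum. Parameter and structural constraints on a single node only change its cache, so they are covered. Constraints that couple the parent sets of different nodes are not.

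Each cache is sorted by non-increasing score, with ties broken in a fixed way. For $U\subseteq V$, let $\mathrm{top}_v(U)$ be the first entry of $C_v$ contained in $U$. A *step* is an evaluation of $\mathrm{top}_v$, an addition or comparison of scores, or an elementary operation. For fixed $k$ the caches have polynomial size, so $\mathrm{top}_v$ is evaluated in polynomial time.

For $A\subseteq B\subseteq V$, a *graph on* $(A,B)$ assigns to each $v\in B\setminus A$ a parent set $PA_v\in C_v$ with $PA_v\subseteq B$, without creating a directed cycle. The nodes of $A$ have no parents and are not scored. Let $F(A,B)$ be the best score of such a graph. We want $F(\emptyset,V)$. The following recurrence is standard (Parviainen & Koivisto, 2009).

**Lemma 1** *For every integer $t$ with $|A|\le t\le|B|$,*
$$F(A,B)=\max_{A\subseteq X\subseteq B,\ |X|=t}\ \big(F(A,X)+F(X,B)\big).$$

**Proof.** A graph on $(A,X)$ and a graph on $(X,B)$ together form a graph on $(A,B)$, because no arc goes from $B\setminus X$ to $X$. Conversely, any graph on $(A,B)$ has a topological order that starts with $A$. It splits in this way when $X$ consists of the first $t$ nodes. □

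Write $DE_v$ for the descendants of $v$. A graph on $(A,B)$ is *undominated* if
$$PA_v=\mathrm{top}_v(B\setminus DE_v)\quad\text{for all } v\in B\setminus A.$$
This depends only on the order of the caches. The subset rule rejects a parent set when it contains a better one. Here it is rejected whenever a better one exists among the non-descendants.

**Lemma 2** *Some graph on $(A,B)$ with score $F(A,B)$ is undominated.*

**Proof.** Among the optimal graphs, take one that minimizes the sum of the positions of its parent sets in their caches. If the condition fails at $v$, replace $PA_v$ by $\mathrm{top}_v(B\setminus DE_v)$. This creates no cycle. Since $PA_v\subseteq B\setminus DE_v$, the new set comes earlier in $C_v$. The score does not decrease and the sum of positions does, a contradiction. □

## 3. Undominated graphs

### 3.1. Search procedure

The procedure $\mathrm{Search}(A,B)$ builds graphs starting from their sinks. It branches only on when a node is processed, and the parent set of that node is then forced. Sets are appended to the queue in a fixed order of $V$.

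1. Branch over all $Q\subseteq B\setminus A$. Put $Q$ in a queue and set $U=B$.
2. While the queue is not empty, do
   - Remove its first node $v$. Set $PA_v=\mathrm{top}_v(U)$ and delete $v$ from $U$.
   - Branch over all sets $Z\subseteq PA_v\setminus A$ of nodes that have never been in the queue, and append $Z$.
3. If $U=A$, report the graph. In any case the branch ends.

A complete sequence of choices is a *run*, whether or not it reports a graph. A depth-first traversal needs polynomial memory and a polynomial number of steps per run. Every reported graph is acyclic, because each parent of $v$ is in $A$ or is removed after $v$.

**Lemma 3** *$\mathrm{Search}(A,B)$ reports every undominated graph on $(A,B)$. Hence the best reported score is $F(A,B)$.*

**Proof.** Let $\mathcal G$ be undominated. We follow the topological sort of Kahn (1962) on $\mathcal G$ with its arcs reversed. Take as $Q$ the nodes of $B\setminus A$ without children. After removing $v$, take as $Z$ those parents of $v$ outside $A$ whose children have now all been removed. Thus a node of $B\setminus A$ enters the queue exactly when it has no children left.

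Suppose the run has agreed with $\mathcal G$ so far, and $v$ is about to be removed. All descendants of $v$ have been removed, and none of its parents has entered the queue. So its parent set $P$ in $\mathcal G$ satisfies
$$P\subseteq U\subseteq B\setminus DE_v .$$
As $P$ is the first entry contained in $B\setminus DE_v$, it is also the first entry contained in $U$. The run therefore assigns $P$ to $v$, and the prescribed $Z$ is an allowed choice.

If $U\setminus A$ were not empty at the end, then by acyclicity it would contain a node with no child in $U\setminus A$. That node would have entered the queue and been removed. Hence $U=A$ and $\mathcal G$ is reported. The last claim follows from Lemma 2. □

### 3.2. Size of the search space

The next lemma counts runs by recording their choices, in the manner of the entropy compression argument that originates with Moser (2009).

**Lemma 4** *Let $|B|=b$. At most $\binom{b+kj}{j}$ runs of $\mathrm{Search}(\emptyset,B)$ remove exactly $j$ nodes.*

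**Proof.** Record $Q$ with $b$ bits. For each removed node $v$, record $Z$ with $k$ bits that mark its elements within $PA_v$, padding with zeros. The string has length $b+kj$. It has exactly $j$ ones, one for each node that entered the queue. Given $B$, the string determines the run: we can replay it, computing each $PA_v$ before reading the bits that refer to it. □

**Theorem 1** *There are at most $\binom{(k+1)n}{n}\le(e(k+1))^n$ undominated DAGs on $V$. They can be listed with polynomial memory in $(e(k+1))^nn^{O(1)}$ steps.*

*Conversely, there are ordered caches with at least*
$$((k+1)!)^{\lfloor n/(k+1)\rfloor}$$
*undominated DAGs, each of which is the unique optimum for some scores consistent with the order.*

**Proof.** By Lemma 3, each undominated DAG is reported by a run of $\mathrm{Search}(\emptyset,V)$ that removes $n$ nodes, and Lemma 4 bounds the number of these runs. As $\binom{n+kj}{j}$ does not decrease with $j$, there are at most $(n+1)\binom{(k+1)n}{n}$ runs in total. To list each undominated DAG once, output a reported graph only if it is undominated and the run is the one described in Lemma 3.

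For the converse, form $\lfloor n/(k+1)\rfloor$ disjoint blocks of $k+1$ nodes. Let $C_v$ contain all subsets of the other nodes in the block of $v$, sorted by non-increasing size. Leftover nodes have only the empty set. Order each block arbitrarily, and let $\mathcal G$ join every node to all later nodes of its block. This gives the stated number of graphs.

Give score 1 to the parent set of $v$ in $\mathcal G$ and to all earlier entries of $C_v$, and score 0 to the others. A DAG with score $n$ gives every node at least as many parents as $\mathcal G$ does. No DAG has more arcs within a block than $\mathcal G$, so such a DAG is complete on each block and has the same in-degrees. It therefore equals $\mathcal G$. So $\mathcal G$ is the unique optimum, and it is undominated by Lemma 2. □

Since $(k+1)!\ge((k+1)/e)^{k+1}$, no rule that looks only at the order of the caches can improve the base by more than a factor $e^2$.

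$\mathrm{Search}(\emptyset,V)$ can be used as an any-time B&B. The scores already assigned plus $\sum_{v\in U}s_v(\mathrm{top}_v(U))$ bound every completion from above. This is the relaxation of de Campos et al. (2009), applied to the remaining nodes.

The procedure can also be sampled. If each eligible node is put in $Q$ or $Z$ independently with probability $1/(k+1)$, one run finds an optimum with probability at least
$$\Big(\frac1{k+1}\Big)^{n}\Big(\frac{k}{k+1}\Big)^{kn}\ge(e(k+1))^{-n}.$$
A random ordering succeeds with probability only $1/n!$ when the optimum is unique and contains a path through all nodes.

### 3.3. Average size of a subproblem

Theorem 1 alone does not improve on $4^n$. What we need is that the subproblems with the same $B$ all draw their runs from one common supply.

**Lemma 5** *Let $|B|=b=a+w$. The total number of runs of $\mathrm{Search}(A,B)$, over all $A\subseteq B$ with $|A|=a$, is at most*
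$$\sum_{j=0}^{w}\binom{b+kj}{j}\binom{b-j}{a}.\tag{1}$$
*The average over these sets $A$ is at most $\big(2+\frac{kw}{a+1}\big)^{w}$.*

**Proof.** The set $A$ restricts the choices of $Q$ and $Z$, but it has no effect on $U$ or on $\mathrm{top}_v(U)$. So the runs of $\mathrm{Search}(A,B)$ are exactly the runs of $\mathrm{Search}(\emptyset,B)$ that remove no node of $A$. A run that removes $j$ nodes avoids $\binom{b-j}{a}$ of the sets $A$, and Lemma 4 gives (1).

For $j\le w$ we have $\binom{b-j}{a}\big/\binom ba=\binom wj\big/\binom bj$, and
$$\frac{\binom{b+kj}{j}}{\binom bj}=\prod_{i=0}^{j-1}\Big(1+\frac{kj}{b-i}\Big)\le\Big(1+\frac{kw}{a+1}\Big)^{j}.$$
Divide (1) by $\binom ba$ and apply the binomial theorem. □

When $w\le a/k$, the average is at most $3^w$, whereas continuing the recurrence of Lemma 1 costs about $4^w$. The lemma gives no gain when $A$ is small, so the beginning of the ordering needs separate care.

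## 4. Polynomial memory algorithm

The algorithm has two parameters, a fraction $\alpha<1/2$ and a depth $d$. Its first split is slightly unbalanced. This makes the initial part cheaper, and Lemma 5 pays for the larger second part.

$\mathrm{Learn}(B)$ returns 0 if $B$ is empty. Otherwise it returns
$$\max_{A\subseteq B,\ |A|=\lfloor\alpha|B|\rfloor}\ \big(\mathrm{Learn}(A)+\mathrm{Split}(A,B,d)\big).$$

$\mathrm{Split}(A,B,0)$ returns the best score reported by $\mathrm{Search}(A,B)$. For $i\ge1$, $\mathrm{Split}(A,B,i)$ returns
$$\max_{X}\ \big(\mathrm{Split}(A,X,i-1)+\mathrm{Split}(X,B,i-1)\big),$$
where $A\subseteq X\subseteq B$ and $|X\setminus A|=\lfloor|B\setminus A|/2\rfloor$.

Each call also returns a graph that attains its value. Nothing is stored between calls.

**Theorem 2** *Take $\alpha=\frac12-\frac1{80k}$ and $d=\lceil\log_2k\rceil$. For arbitrary local scores, $\mathrm{Learn}(V)$ finds an optimal DAG in*
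$$4^{\left(1-\frac1{40k+1}\right)n}\,n^{O(1)}$$
*steps and uses $n^{O(1)}$ memory besides the caches. The polynomial factors do not depend on $k$.*

**Proof.** By Lemmas 1 and 3, $\mathrm{Split}(A,B,i)=F(A,B)$ and $\mathrm{Learn}(B)=F(\emptyset,B)$. The recursion has depth $O(\log n)$ above the calls to Search, and each level holds a few sets and graphs. This gives the memory bound. The number of steps is at most a polynomial times the total number of runs, which we now bound. Put
$$\beta=1-\alpha,\qquad u=\frac{\beta}{2^d},\qquad c=\frac1\beta=2-\frac2{40k+1}.$$
As $k\le2^d<2k$, we have $\frac1{4k}<u\le\frac\beta k$.

Fix $B$ with $|B|=b\ge1$. Consider the calls to Search that descend from the calls $\mathrm{Split}(A,B,d)$ made directly by $\mathrm{Learn}(B)$. Group them into $2^d$ classes, according to whether the first or the second subproblem is entered at each level. Fix a class. Its calls correspond to the tuples $(A,X_1,\dots,X_d)$ of sets chosen along the way, and the sizes of all these sets are determined by $b$ and the class.

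Let $w_i$ be the number of scored nodes in the subproblem after $i$ splits. Then $w_0\le\beta b+1$ and $w_{i+1}\le(w_i+1)/2$, so $w_i\le\beta b/2^i+1$. The number of calls in the class is at most
$$2^{\,b+w_0+\dots+w_{d-1}}\le2^{\,(1+2\beta-2u)b+d}.\tag{2}$$

The set of tuples is invariant under the permutations of $B$. These permutations act transitively on the pairs $A'\subseteq B'\subseteq B$ of given sizes. So every pair of the appropriate sizes is passed to Search equally often, and we may apply Lemma 5 to each $B'$.

We have $|A'|+1>\alpha b$ and $w_d\le ub+1$. If $b\ge15k$, then
$$\frac{kw_d}{|A'|+1}\le\frac\beta\alpha+\frac{k}{\alpha b}\le\frac{41}{39}+\frac{80}{39\cdot15}<1.2,$$
so a call has at most $3.2^{\,ub+1}$ runs on average. If $b<15k$, then $w_d\le8$, and the number of runs of each call is bounded by an absolute constant.

Now multiply by (2), sum over the classes, and use $\log_23.2<1.68$. In both cases the number of runs is at most $K\,2^{(1+2\beta-0.32u)b}$, with $K=O(k^2)$. Moreover,
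$$1+2\beta-0.32u\le2+\frac{0.025}{k}-\frac{0.08}{k}=2-\frac{0.055}{k}\le c .$$

Let $R(b)$ be the largest total number of runs in a call $\mathrm{Learn}(B)$ with $|B|=b$. We have shown that $R(0)=0$ and
$$R(b)\le2^b\,R(\lfloor\alpha b\rfloor)+K\,2^{cb}.\tag{3}$$
Because $1+c\alpha=c$ and $\lfloor\alpha b\rfloor\le b-1$, induction gives $R(b)\le Kb\,2^{cb}$. Take $b=n$ and recall that $k\le n$. □

**Corollary 1** *Using MDL or AIC on a complete data set with $N\ge4$ instances, let $k=\lceil\log_2N\rceil$. An optimal structure among all DAGs can be found with memory polynomial in $n$ and $N$, in time*
$$4^{\,n-n/(40k+1)}\,(n+1)^{k}\,(nN)^{O(1)},$$
*counting operations on scores at unit cost. If $N$ is polynomial in $n$, this is $4^{\,n-\Omega(n/\log n)}$.*

**Proof.** By Theorem 1 of de Campos et al. (2009), a parent set can be discarded under these scores if one of its proper subsets has at least $N$ joint configurations. Every variable has at least two states, so some optimal DAG has at most $k$ parents per node. Apply Theorem 2 with $\min(k,n)$, without storing any cache. To evaluate $\mathrm{top}_v(U)$, score one by one the at most $(n+1)^k$ subsets of $U\setminus\{v\}$ with at most $k$ elements, and break ties lexicographically. □

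The constant in Theorem 2 was chosen for a short proof. Small values of $k$ allow better parameters.

**Corollary 2** *With polynomial memory, an optimal DAG can be found in time $O(3.62^n)$ if $k=2$ and $O(3.86^n)$ if $k=3$.*

**Proof.** Take $d=0$, and choose $x>0$ and $y>1$ with $(1+x)^k=x(1+y)$. Apply $\binom pq\le(1+z)^pz^{-q}$ to the two factors in (1), with $z=x$ and $z=y$. The powers of $j$ cancel, so for $a=\lfloor\alpha b\rfloor$ the sum is at most
$$(b+1)\,y\,\gamma^b,\qquad\text{where }\gamma=(1+x)(1+y)\,y^{-\alpha}.$$
This replaces the last term of (3). The same induction then gives the base $\max(\gamma,2^{1/(1-\alpha)})$, up to a polynomial factor.

For $k=2$, take $(x,y,\alpha)=(1/3,\ 13/3,\ 0.461)$. Both numbers are below $3.619$. For $k=3$, take $(1/4,\ 109/16,\ 0.486)$. Both are below $3.853$. □

The sets $A$ of the outermost call can be divided among processors, which need to communicate only their final answers.

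## 5. Hard instances

An instance of *Max 2-CSP* has variables with $r$ values each, and $m$ constraints. Constraint $i$ consists of an ordered pair of variables, its *scope*, and a table $f_i$ that maps their values to $\{0,\dots,M\}$. Every variable is in some scope, and the goal is to maximize $\sum_if_i$. For general $r$, the best bound we know is $r^{7m/48+o(m)}$ (Gaspers, 2026). For $r=\lfloor\sqrt m\rfloor$ this is $m^{\Theta(m)}$.

Such an instance has about $m^2$ table entries. We encode it with only $O(m\log m)$ nodes, by using the position of a node in the topological order to carry the name of a constraint.

**Theorem 3** *From a Max 2-CSP instance with $2\le r\le\sqrt m$ one can construct a number $T$ and $2^{O(m)}$ learning problems, each in polynomial time, with the following properties. Each problem has $k=2$, $O(m\log m)$ nodes, and integer scores of magnitude polynomial in $m$ and $M$. The largest of their optimal scores equals $T$ plus the optimum of the instance.*

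**Proof.** By adding zero tables, assume that $m$ is a power of two. We use the network of Beneš (1965). It has $m$ input wires, $m$ output wires and $O(m\log m)$ switches. Each switch connects its two incoming wires to its two outgoing wires in one of two ways. Every setting of the switches partitions the wires into $m$ paths from inputs to outputs, and every permutation is realized by some setting.

There is one learning problem for each multiset $\{\lambda_1,\dots,\lambda_m\}$ of pairs of values. As $r^2\le m$, there are at most $\binom{m+r^2-1}{m}\le4^m$ such multisets.

Encode each variable in binary, so that a scope has $L=2\lceil\log_2r\rceil$ bits. Let $y_1,\dots,y_p$ be the bits of all variables together with one bit per switch, so $p=O(m\log m)$. Put
$$K_1=mM+1,\qquad K_2=(m^2L+1)K_1,\qquad T=K_1L\,\frac{m(m+1)}2-pK_2 .$$
The nodes and their allowed parent sets are as follows. Scores are zero unless stated.

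- Each bit $y_t$ has two *literal* nodes $y_t^0$ and $y_t^1$. Each of them takes $\{h_m\}$, or takes $\emptyset$ with score $-K_2$.
- Node $g_0$ takes $\emptyset$. For $1\le t\le p$, node $g_t$ takes $\{g_{t-1},y_t^0\}$ or $\{g_{t-1},y_t^1\}$.
- Let $h_0=g_p$. For $1\le i\le m$, node $h_i$ takes $h_{i-1}$ and input wire $i$.
- Every wire is a node. A wire that enters the switch with bit $y$ takes $\{y^\sigma,w_\sigma\}$ for some $\sigma\in\{0,1\}$, where $w_\sigma$ is the wire it leads to under setting $\sigma$.
- Output wire $j$ is the root of a full binary tree with leaves $z_{j,1},\dots,z_{j,L}$. Each inner node of the tree takes the two nodes below it as parents.
- Leaf $z_{j,\ell}$ has one *option* for each $i\in\{1,\dots,m\}$. It consists of $h_{i-1}$ and the literal saying that bit $\ell$ of scope $i$ equals bit $\ell$ of $\lambda_j$. Its score is $K_1i$, plus $f_i(\lambda_j)$ if $\ell=1$.

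Where $\emptyset$ is not listed, it has score $-(p+1)K_2$. The leaves together score less than $K_2$, so a DAG with score at least $T$ uses only listed sets.

Take an assignment of value $Z$, and the learning problem for the multiset of values of its scopes. Choose a permutation $\pi$ such that scope $i$ has value $\lambda_{\pi(i)}$, and set the switches to join input $i$ to output $\pi(i)$. Order the nodes as follows.

1. First come the true literals, without parents, and then $g_0,\dots,g_p$.
2. For $i=1,\dots,m$ come the leaves at output $\pi(i)$, all using option $i$, then the rest of that tree from the bottom up, then the remaining wires of path $i$ from output to input, and then $h_i$.
3. Last come the false literals, with parent $h_m$.

Every node has a listed parent set among its predecessors, and the score is $T+Z$.

Conversely, take a DAG with score at least $T$ in any of the problems. The literal used by $g_t$ is an ancestor of $h_m$, so it has no parents. If more than $p$ literals had no parents, the score would be below $-pK_2\le T$. So each bit has exactly one literal without parents, which we call true. The other literal is a child of $h_m$, and hence is not an ancestor of any $h_i$.

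Input wire $i$ is a parent of $h_i$. A wire that enters a switch and is an ancestor of $h_i$ must use the true literal of that switch. By induction, all wires on the path from input $i$ under the true setting are ancestors of $h_i$. Let $\pi(i)$ be the output of this path, so that $\pi$ is a permutation.

The leaves at output $\pi(i)$ are also ancestors of $h_i$. Therefore their literals are true, and by acyclicity each of them uses an option $i'\le i$. If any leaf used an option $i'<i$, the score would be at most $T-K_1+mM<T$. So they all use option $i$, and scope $i$ has value $\lambda_{\pi(i)}$. The true literals thus encode a valid assignment, and the score is $T$ plus its value. □

**Corollary 3** *Suppose that exact structure learning with two parents per node can be done in time $2^{o(n)}$, up to a factor polynomial in the input size. Then Max 2-CSP with $r\le\sqrt m$ can be solved in time $m^{o(m)}$, up to such a factor.*

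**Proof.** Solving all the problems of Theorem 3 takes time $2^{O(m)}\,2^{o(m\log m)}$. □

## 6. Conclusions

This paper shows that exact structure learning has to consider only $\Theta(k)^n$ graphs in the worst case. Applied to all subproblems of the divide-and-conquer recurrence together, the same count gives a polynomial memory algorithm with base below 4 for every fixed number of parents. For MDL and AIC on polynomially many instances, it saves a factor $2^{\Omega(n/\log n)}$ with no restriction on the graph.

We have not matched the $2^n$ time of dynamic programming with polynomial memory, and our base tends to 4 as $k$ grows. The results are worst-case bounds, and we report no experiments. Theorem 3 is a reduction for general local scores, so it gives evidence that exponential time is needed but not an unconditional lower bound. Whether a single base below 4 works for all $k$ remains open.

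## References

Ameli, A. J., Nederlof, J., & Wang, S. (2026). Improved space-time tradeoffs for permutation problems via extremal combinatorics. arXiv:2604.05661.

Andoni, A., Dallant, J., Kozma, L., & Yu, H. (2026). Optimal chain density, entropy, and space-time tradeoffs for the TSP. arXiv:2607.11311.

arXiv:2612.27184. A subexponential-time algorithm for the traveling salesperson problem. Preprint.

arXiv:2612.48266. Subexponential algorithms for vertex-ordering problems. Preprint.

Beneš, V. E. (1965). *Mathematical theory of connecting networks and telephone traffic*. Academic Press.

Chickering, D. M. (1996). Learning Bayesian networks is NP-complete. *Learning from Data: Artificial Intelligence and Statistics V* (pp. 121–130). Springer.

Dallant, J., & Kozma, L. (2026). Improved space-time tradeoff for TSP via extremal set systems. arXiv:2604.05645.

de Campos, C. P., Zeng, Z., & Ji, Q. (2009). Structure learning of Bayesian networks using constraints. *Int. Conf. on Machine Learning*.

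Gaspers, S. (2026). Path decompositions of sparse graphs via Gaussian sweeps and faster exponential algorithms. arXiv:2611.05146.

Gurevich, Y., & Shelah, S. (1987). Expected computation time for Hamiltonian path problem. *SIAM J. on Computing*, *16*, 486–502.

Kahn, A. B. (1962). Topological sorting of large networks. *Communications of the ACM*, *5*, 558–562.

Koivisto, M., & Sood, K. (2004). Exact Bayesian structure discovery in Bayesian networks. *J. of Machine Learning Research*, *5*, 549–573.

Moser, R. A. (2009). A constructive proof of the Lovász local lemma. *ACM Symp. on Theory of Computing*.

Nederlof, J. (2026). An invitation to "Fine-grained complexity of NP-complete problems". arXiv:2601.05044.

Ott, S., Imoto, S., & Miyano, S. (2004). Finding optimal models for small gene networks. *Pacific Symp. on Biocomputing* (pp. 557–567).

Parviainen, P., & Koivisto, M. (2009). Exact structure discovery in Bayesian networks with less space. *Conf. on Uncertainty in Artificial Intelligence*.

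Scanagatta, M., de Campos, C. P., Corani, G., & Zaffalon, M. (2015). Learning Bayesian networks with thousands of variables. *Advances in Neural Information Processing Systems*.

Silander, T., & Myllymäki, P. (2006). A simple approach for finding the globally optimal Bayesian network structure. *Conf. on Uncertainty in Artificial Intelligence*.

Teyssier, M., & Koller, D. (2005). Ordering-based search: A simple and effective algorithm for learning Bayesian networks. *Conf. on Uncertainty in Artificial Intelligence*.

van Beek, P., & Hoffmann, H.-F. (2015). Machine learning of Bayesian networks using constraint programming. *Int. Conf. on Principles and Practice of Constraint Programming*.
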